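# Sharp Breakdown Boundaries for Bayesian Variable Selection with Robust Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The t-link has been recommended for high-dimensional Bayesian variable selection because it resists outliers, yet its consistency theory concerns clean data. This study determines how much contamination the skinny Gibbs posterior can withstand. For independent Gaussian covariates and a general link, we obtain matching conditions for the survival and the failure of strong selection consistency. With prior inclusion probability of order $1/p$ and $N=n/\log p$, a single leverage point becomes fatal at size $N^{1/4}$ under the probit link and $N^{1/2}$ under the logit link, up to logarithms. Under the t-link with $\nu$ degrees of freedom, the size is $N^{1/2+1/(2\nu)}$. This advantage over the logit link shrinks to at most a constant factor once there are many more than $\log n$ outliers. We also find the critical number of adversarially flipped labels, with its exact constant. At a given noise level, this number is maximized by the logit link and by no other.

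KEYWORDS AND PHRASES: Binary regression, Breakdown, Link functions, Skinny Gibbs, Spike-and-slab prior.

## 1. INTRODUCTION

A heavy-tailed link is a standard way to protect binary regression from aberrant observations [10, 16]. Odoom and Wang [13] brought this idea to high-dimensional variable selection. They combined the t-link with a hierarchical spike-and-slab prior and the skinny Gibbs sampler, developed earlier for the logit link [11] and the probit link [14]. They state consistency theorems for clean data, and they support robustness by simulations with one leverage point or one flipped label. This leaves a question between their theory and their experiments: *how many outliers, and of what size, does selection consistency survive?*

Earlier work treats the two sides of this question separately. Recent consistency theorems for sparse generalized linear models [8, 9] allow growing sparsity and weak signals, but assume clean data and a concave log-likelihood. Bayesian robustness theory usually fixes the sample and sends the outliers to infinity [5, 15]. In particular, [15] shows for count regression that heavy tails do not reject infinite covariates, and notes the lack of a theory for moderate outliers. On the frequentist side, [3] studies the breakdown of the logistic maximum likelihood estimator, [19] defines a breakdown point for variable selection, and [7] computes how many observations are needed to reverse a test. Algorithms that steer a posterior by altering data are given in [12]. To our knowledge, the contamination level at which a high-dimensional posterior loses the true model has not been determined for any link.

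We determine this level for both kinds of outlier in [13]. The failure is always caused by false inclusions. An irrelevant covariate with a very small coefficient hardly changes the fit to the clean data, but it can greatly improve the fit to the outliers. Our main theorem balances this gain against the posterior cost of the extra covariate. The proof requires neither concavity, which fails for the t-link, nor a cap on the model size.

Section 2 describes the posterior and the contamination. Section 3 states the main theorems, Section 4 applies them to particular links, and Section 5 discusses their scope. Appendix A contains the proofs.

## 2. METHODOLOGY

The clean data are independent pairs $(x_i,E_i)\in\mathbb R^p\times\{0,1\}$, $i\le n$, with
$$P(E_i=1\mid x_i)=\Psi(x_i^\top\beta_0),\qquad \Psi(-u)=1-\Psi(u).$$
In terms of the signed covariates $w_i=(2E_i-1)x_i$, the likelihood ratio is
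$$L(\beta)=\prod_{i=1}^n\frac{\Psi(w_i^\top\beta)}{\Psi(w_i^\top\beta_0)}.$$
The true model $t$ is the support of $\beta_0$.

### 2.1 The Skinny Posterior

In [13], each covariate is active with probability $q$, the spike is $N(0,\tau_0^2)$, and the slab is $N(0,\tau_1^2)$ with $\tau_1^2\sim\mathcal{IG}(r,s)$. After the latent variables are integrated out, the skinny posterior of the active set $k$, the coefficients and $\tau_1^2$ is proportional to
$$L(\beta_k,0)\Big\{\frac{q\tau_0}{(1-q)\tau_1}\Big\}^{|k|}\exp\Big\{-\frac{\|\beta_k\|^2}{2\tau_1^2}-\frac{n-1+\tau_0^{-2}}2\|\beta_{k^c}\|^2\Big\}\pi(\tau_1^2).$$
As in Lemma 1 of [13], we integrate out $\beta_{k^c}$ and $\tau_1^2$. The result is the ordinary posterior for the unnormalized prior
$$\Pi(d\beta)=\sum_{k\subseteq[p]}\tilde q^{\,|k|-|t|}g_{|k|}(\beta_k)\,d\beta_k\,\delta_0(d\beta_{k^c}),\qquad \tilde q=\frac{q\sqrt{1+(n-1)\tau_0^2}}{1-q}.$$
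Here $g_d$ is the $N(0,\tau_1^2I_d)$ density averaged over $\tau_1^2$. It is positive and continuous, and
$$\sup g_{|t|+j}=\mathbb E(2\pi\tau_1^2)^{-(|t|+j)/2}\le C^{j+1}j!. \tag{2.1}$$
No other property of the slab density is used.

### 2.2 Two Types of Contamination

Contamination multiplies $L$ by a positive function $G$, normalized so that $G(\beta_0)=1$. We write $\pi_G(k)$ for the resulting posterior probability of model $k$.

(L) *Leverage points.* We add $m$ observations with arbitrary labels and covariates in $[-M,M]^p$. If their signed covariates are $z_1,\dots,z_m$, then $G(\beta)\propto\prod_{i\le m}\Psi(z_i^\top\beta)$.

(F) *Label flips.* We reverse the labels in a set $O\subseteq[n]$ with $|O|\le m$. The likelihood is multiplied by $\prod_{i\in O}\Psi(-w_i^\top\beta)/\Psi(w_i^\top\beta)$, and $G$ is this product normalized.

Both $m$ and $M$ may depend on $n$, and the columns are not restandardized after contamination. Replacing $n$ by $n+m$ in $\tilde q$ makes no difference below.

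The posterior is *stable* if $\inf_G\pi_G(t)\xrightarrow{P}1$, and it *breaks down* if $\inf_G\pi_G(t)\xrightarrow{P}0$. Thus the contamination may be chosen after the data are seen. Since $z_i=0$ has no effect, the classes increase with $m$ and $M$.

## 3. THEORETICAL PROPERTIES

Let $\psi=\Psi'$, $\ell=\log\Psi$, $B=\|\beta_0\|_1$ and $\sigma=\|\beta_0\|$, where $\|\cdot\|$ is the Euclidean norm. With $Z\sim N(0,1)$, define
$$I=\mathbb E\frac{\psi(\sigma Z)^2}{\Psi(\sigma Z)\Psi(-\sigma Z)},\qquad b_n=\sqrt{\frac{2\log p}{nI}},\qquad \Lambda=\log\frac1{p\tilde qb_n}.$$
The quantity $b_n$ is the size of the largest coefficient that an irrelevant covariate acquires by chance. The quantity $\Lambda$ measures the log posterior odds against a false inclusion in clean data. The following conditions are assumed throughout.

**Condition (C1)** (Dimension). $n\le p\le\exp(n^\kappa)$ for some $\kappa<1/3$.

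**Condition (C2)** (Design and true model). The $x_i$ are $N(0,I_p)$. The set $t\ne\emptyset$ and the nonzero coefficients are fixed.

Conditions (C1) and (C2) give a setting in which exact constants can be computed.

**Condition (C3)** (Link). The function $\Psi$ takes values in $(0,1)$, and $\psi$ is positive and nonincreasing on $[0,\infty)$. The derivatives $\ell''$ and $\ell'''$ are bounded, and $|u\ell''(u)|\le C\ell'(u)$ for $u\le0$.

Condition (C3) holds for the probit link, the logit link and the t-link $T_\nu$ with any $\nu>0$. It also holds for $\varepsilon_0+(1-2\varepsilon_0)T_\nu$, $0<\varepsilon_0<1/2$, a misclassification link of the kind studied in [2].

**Condition (C4)** (Prior). The hyperparameters $r,s$ are fixed, $\Lambda\to\infty$, and $\Lambda=O(\log p)$.

Condition (C4) covers $n\tau_0^2=O(1)$ with $q\asymp p^{-a}$ for any $a\ge1$. The choice $q\asymp1/p$ in Section 2.1 of [13] gives $\Lambda=\frac12\log(n/\log p)+O(1)$.

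### 3.1 Leverage Points

Define
$$\rho_M(b)=\sup_{v\ge-MB}\{\ell(v+Mb)-\ell(v)\},$$
$$\Gamma(m,M)=\sup_{x\ge1}\big\{m\rho_M(xb_n)-(x-1)^2\log p\big\}.$$

**Theorem 1** (Boundary for leverage points). *Consider contamination (L) with $m=O(\Lambda/b_n)$, and fix $\eta\in(0,1)$.*

*(a) If $\Lambda-\Gamma(m,(1+\eta)M)\to\infty$, the posterior is stable.*

*(b) If $\Gamma(m,(1-\eta)M)-\Lambda\to\infty$, the posterior breaks down. This is achieved by $m$ copies of one nonrandom observation.*

*(c) If $\log\log p=o(\Lambda)$ and $\Gamma(m,(1-\eta)M)-\Lambda\ge2\log\log p$, breakdown is also achieved by $m$ copies of a data-dependent observation with at most $|t|+1$ nonzero covariates.*

To interpret $\Gamma$, note that $\rho_M(b)$ is the most that one outlier can gain from an irrelevant coefficient of size $b$. Summed over all irrelevant covariates, the clean likelihood is essentially flat for coefficients below $b_n$. Beyond that point, a coefficient $xb_n$ costs $(x-1)^2\log p$.

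True covariates are much harder to remove.

**Proposition 1.** *Under (L), if $m|\ell(-2MB)|=o(n)$, then $\sup_G\sum_{k\not\supseteq t}\pi_G(k)\xrightarrow{P}0$. For the t-link it suffices that $m\log(2+M)=o(n)$.*

This agrees with the good performance of the t-link in [13], where the simulated leverage point is extreme only in an active covariate.

### 3.2 Label Flips

Define
$$H(u)=\frac{\psi(u)}{\Psi(u)\Psi(-u)},\qquad H^*=\sup_uH(u),$$
$$D_n=\sqrt{2nI}\,\Big(\sqrt{\log p+\Lambda}-\sqrt{\log p}\Big)\asymp\frac\Lambda{b_n}.$$
The constant $H^*$ is finite for the logit link and all t-links.

**Theorem 2** (Boundary for label flips). *Let*
$$m^*=\begin{cases}\dfrac{D_n}{H^*\sqrt{2\log(n/D_n)}}&\text{if }H^*<\infty,\\[3mm]\dfrac{D_n}{\sigma\log(n/D_n)}&\text{for the probit link,}\end{cases}$$
*and fix $\eta\in(0,1)$. Under (F), the posterior is stable if $m\le(1-\eta)m^*$. It breaks down if $m\ge(1+\eta)m^*$ and $\log\log p=o(\Lambda)$.*

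For example, if $p=n^a$ with $a\ge1$, $\tilde q\asymp1/p$ and $H^*<\infty$, then
$$m^*\sim\big(\sqrt{2a+1}-\sqrt{2a}\big)\frac{\sqrt{nI}}{H^*}.$$

## 4. COMPARISON OF LINK FUNCTIONS

Call $M^*$ a *boundary* for (L) if the posterior is stable when $M/M^*\to0$ and breaks down when $M/M^*\to\infty$. Call it *sharp* if, for every $\eta\in(0,1)$, these conclusions hold for $M\le(1-\eta)M^*$ and $M\ge(1+\eta)M^*$, respectively.

**Corollary 1.** *Consider (L) with $1\le m=o(D_n)$.*

*(i) For the probit link, $\{D_n/(mB)\}^{1/2}$ is a sharp boundary.*

*(ii) For the logit link, $D_n/m$ is a sharp boundary.*

*(iii) For the t-link and $m=o(\Lambda)$,*
$$M^*=b_n^{-1}T_\nu^{-1}(1-e^{-\Lambda/m})\asymp b_n^{-1}e^{\Lambda/(\nu m)}$$
*is a boundary. It is sharp if $m\to\infty$.*

*(iv) If $K^*=\sup\ell'<\infty$ and $m/\Lambda\to\infty$, then $D_n/(K^*m)$ is a sharp boundary. This includes every t-link.*

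*(v) For the link $\varepsilon_0+(1-2\varepsilon_0)T_\nu$, let the outliers have unrestricted size. The posterior is stable if $\Lambda-m\log\{(1-\varepsilon_0)/\varepsilon_0\}\to\infty$, and breaks down if this difference tends to $-\infty$.*

*Table 1. Orders of the boundaries for $\tilde q\asymp1/p$, with $N=n/\log p$. The last column assumes $\log\log p=o(\log n)$.*

| Link | Size $M^*$, fixed $m$ | Size $M^*$, $\log n\ll m\ll D_n$ | Flips $m^*$ |
|---|---|---|---|
| probit | $N^{1/4}(\log n)^{1/2}$ | $N^{1/4}\{(\log n)/m\}^{1/2}$ | $N^{1/2}$ |
| logit | $N^{1/2}\log n$ | $N^{1/2}(\log n)/m$ | $(N\log n)^{1/2}$ |
| $t_\nu$ | $N^{1/2+1/(2\nu m)}$ | $N^{1/2}(\log n)/m$ | $(N\log n)^{1/2}$ |

Against a fixed number of leverage points, the t-link improves on the logit link by a power of $N$. As $\nu\to\infty$, its exponent tends to the logit exponent, although the link itself tends to the probit. Against many leverage points, the t-link and the logit link differ only through $\sqrt I/K^*$, an analogue of the reciprocal self-standardized sensitivity of [6]. Against label flips, the logit link is the better one.

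**Corollary 2** (Optimality of the logit link). *Let $V=\mathbb E\{\Psi(\sigma Z)\Psi(-\sigma Z)\}$ be the mean squared prediction error of the true model. Among links with $H^*<\infty$, the boundary $m^*$ is asymptotically proportional to $\sqrt I/H^*$, and*
$$\sqrt I/H^*\le\sqrt V.$$
*Equality holds if and only if $\Psi(u)=1/(1+e^{-cu})$ for some $c>0$.*

*Proof.* The link and the signal affect $\Lambda$ and $\log D_n$ only by bounded amounts, which gives the proportionality. Next,
$$I=\mathbb E\{H(\sigma Z)^2\Psi(\sigma Z)\Psi(-\sigma Z)\}\le(H^*)^2V,$$
with equality exactly when $H$ is constant. Finally, $H$ is the derivative of $\log\{\Psi/(1-\Psi)\}$. □

Thus, at equal noise level $V$, every t-link model tolerates strictly fewer flipped labels than the logistic model.

## 5. DISCUSSION

The protection given by the t-link is real but specific. It keeps the true covariates under contamination of nearly exponential size. It delays false inclusions by a polynomial factor when the leverage points are few. Beyond logarithmically many leverage points it has the same order of tolerance as the logit link, and against adversarial flips it has less. Tolerance of arbitrarily large leverage points requires a different device, such as the link in Corollary 1(v).

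The results are asymptotic, and they concern the posterior rather than the convergence of the sampler. Each link is evaluated on clean data generated from that link. Theorem 1 measures what the link achieves without screening the covariates, whereas the contamination in Theorem 2 leaves the covariates untouched. We have not determined the boundaries for correlated designs, misspecified links or growing true models.

## APPENDIX A. PROOFS

### A.1 Background

We write "whp" for "with probability tending to one". Constants $c,C>0$ do not depend on $n$ and may change between lines. Write $\beta=(\theta,\zeta)$ with $\theta=\beta_t$ and $\zeta=\beta_{t^c}$, so that $\beta_0=(\theta_0,0)$. The index $l$ ranges over $t^c$ unless stated otherwise, and $e_l$ is a coordinate vector. Put
$$j_n=b_n^{-1}\log^2n,\qquad r_n=b_n\log^3n,\qquad\Theta=\{\theta:\|\theta-\theta_0\|\le r_n\}.$$
A vector is *sparse* if it has at most $j_n$ nonzero entries outside $t$. We always have $m=O(\Lambda/b_n)$, so (C1) and (C4) give
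$$nb_n^3\asymp b_n\log p=O(n^{-c}),\qquad m\log n=o(\Lambda j_n),\qquad j_n\log p=o(n).\tag{A.1}$$

Under $P_\beta$, the $w_i$ have density $2\Psi(w^\top\beta)\phi_p(w)\le2\phi_p(w)$, where $\phi_p$ is the standard normal density. Under the true law $P_0$, the $w_{il}$ are therefore independent standard normals, independent of the $w_{i,t}$. For every event $A$,
$$\mathbb E_0\{1_AL(\beta)\}=P_\beta(A).\tag{A.2}$$
The use of (A.2) to bound posterior mass goes back to [17].

Set $u_i=w_i^\top\beta_0$, $U(w)=\ell'(w^\top\beta_0)w$ and $S=\sum_iU(w_i)$. The formula for the density gives $\mathbb E_0U=0$ and $\mathbb E_0\ell'(u_i)^2=-\mathbb E_0\ell''(u_i)=I$. The matrix $\mathcal I=\mathbb E_0UU^\top$ is block diagonal, with a fixed positive definite block $\mathcal I_t$ and $I$ times the identity on $t^c$. The variables
$$Z_l=S_l\Big/\Big\{\sum_i\ell'(u_i)^2\Big\}^{1/2}$$
are independent standard normals.

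**Lemma 1.** *(i) The functions $\psi$ and $\psi'$ are bounded, and $0<\ell'(u)\le C(1+|u|)$.*

*(ii) The supremum defining $\rho_M(b)$ is attained in $[-MB,0]$. The function $\rho_M(b)$ is continuous and nondecreasing in $M$ and $b$, and subadditive in $b$.*

*(iii) Uniformly in $v_1\le0$, $v_2\ge v_1$ and $\lambda\in[1/2,2]$,*
$$\ell(\lambda v_2)-\ell(\lambda v_1)=\{1+O(|\lambda-1|)\}\{\ell(v_2)-\ell(v_1)\}.$$
*In particular, $\rho_{\lambda M}\le C\rho_M$.*

*Proof.* A nonpositive function with bounded second derivative satisfies $\ell'^2\le C|\ell|$. Part (i) follows from $\psi=e^\ell\ell'$ and $\psi'=e^\ell(\ell''+\ell'^2)$.

On $[0,\infty)$ the function $\ell'=\psi/\Psi$ decreases, which gives attainment and hence continuity in (ii). Monotonicity is immediate, and subadditivity follows by splitting an increment in two.

For (iii), split $[v_1,v_2]$ at zero. On the negative part, (C3) gives $\ell'(\lambda v)/\ell'(v)=1+O(|\lambda-1|)$. For $v>0$, concavity and monotonicity place $\{\ell(\lambda v)-\ell(0)\}/\{\ell(v)-\ell(0)\}$ between $1$ and $\lambda$. □

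**Lemma 2.** *The following hold whp, uniformly in the variables shown.*

*(i) For sparse $d$ and $|O|\le m$,*
$$\sum_{i\le n}(w_i^\top d)^2\le Cn\|d\|^2,\qquad\sum_{i\in O}(w_i^\top d)^2\le Cj_n\log p\,\|d\|^2.$$

*(ii) For $\theta\in\Theta$ and sparse $\zeta$,*
$$\Big|\log\frac{L(\theta,\zeta)}{L(\theta,0)L(\theta_0,\zeta)}\Big|\le o(1)\sum_{l:\zeta_l\ne0}\Big(1+\frac{\zeta_l^2}{b_n^2}\Big).$$

*(iii) For fixed $K$, all $l$ and $|b|\le Kb_n$,*
$$\log L(\theta_0,be_l)=b\sqrt{nI}\,Z_l-nIb^2/2+o(1).$$

*Proof.* (i) An $a\times a'$ standard Gaussian matrix has norm above $\sqrt a+\sqrt{a'}+y$ with probability at most $2e^{-y^2/2}$ [18]. Since $|w_i^\top d|=|x_i^\top d|$, a union bound over sets of rows and columns proves (i).

(ii) Put $\Delta=\theta-\theta_0$. The logarithm equals
$$\sum_i(w_{i,t}^\top\Delta)(w_{i,t^c}^\top\zeta)\int_0^1\!\!\int_0^1\ell''(u_i+y\,w_{i,t}^\top\Delta+y'w_{i,t^c}^\top\zeta)\,dy\,dy'.$$
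Whp, $\max_i\|w_{i,t}\|^2\le C\log n$. Conditional normality also gives $\max_l\|\sum_i\ell''(u_i)w_{i,t}w_{il}\|\le Cnb_n$ whp. Replace the integrand by $\ell''(u_i)$, and bound the error using $|\ell'''|\le C$, the Cauchy–Schwarz inequality and (i). The total is at most
$$Cn\{r_nb_n\|\zeta\|_1+r_n^2\log n\,\|\zeta\|+r_n\sqrt{\log n}\,\|\zeta\|^2\}\le Cnb_n^3\log^7n\Big(\frac{\|\zeta\|_1}{b_n}+\frac{\|\zeta\|^2}{b_n^2}\Big).$$
Now use (A.1).

(iii) Bernstein's inequality gives $\sum_i\ell''(u_i)w_{il}^2=-nI+O(nb_n)$ for all $l$, whp. Gaussian concentration of the $\ell_3$ norm gives $\max_l\sum_i|w_{il}|^3\le Cn$ whp. Hence
$$\log L(\theta_0,be_l)=bS_l-nIb^2/2+O(nb_n^3).$$
Finally, $S_l=\{\sqrt{nI}+O_P(1)\}Z_l$ and $b_n\max_l|Z_l|=o_P(1)$. □

The next lemma supplies the exact cost of irrelevant coefficients.

**Lemma 3.** *Fix $\epsilon\in(0,1/10)$ and let*
$$A=\{\|S_t\|\le nb_n,\ \max_l|S_l|\le(1+\epsilon)nIb_n\}.$$
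*Then $P_0(A)\to1$. For all sufficiently small fixed $\delta>0$ and large $n$,*
$$P_\beta(A)\le\exp\Big\{-cn\|\theta-\theta_0\|^2-(1-4\epsilon)\log p\sum_l\Big(\frac{|\zeta_l|}{b_n}-1-3\epsilon\Big)_+^2\Big\}$$
*whenever $\beta$ is sparse, $\|\beta-\beta_0\|\le\delta$, and either $\theta=\theta_0$ or $\theta\notin\Theta$.*

*Proof.* The first claim follows from $S_t=O_P(\sqrt n)$ and $nIb_n=\sqrt{2nI\log p}$.

Let $\Delta=\theta-\theta_0$ and $\mu=\mathbb E_\beta U=2\mathbb E\{\Psi(x^\top\beta)\ell'(x^\top\beta_0)x\}$, where $x\sim N(0,I_p)$. Taylor expansion of $\Psi$ and Gaussian integration by parts give, respectively,
$$\mu_t=\mathcal I_t\Delta+O(\|\beta-\beta_0\|^2),\qquad\mu_{t^c}=2\mathbb E\{\psi(x^\top\beta)\ell'(x^\top\beta_0)\}\,\zeta=\{I+O(\delta)\}\zeta.$$
Under $P_\beta$, the variable $a^\top U$ has subexponential norm at most $C\|a\|$. Its second moment is $a^\top\mathcal Ia+O(\delta\|a\|^2)$, because $\Psi$ is Lipschitz. For small $\delta$ and $\|a\|\le\delta$, it follows that
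$$\log\mathbb E_\beta e^{-a^\top U}\le-a^\top\mu+\tfrac12(1+\epsilon)a^\top\mathcal Ia.$$

Choose $a=(\Delta,\zeta^\circ)$ with $\zeta_l^\circ=\operatorname{sign}(\zeta_l)\{|\zeta_l|-(1+3\epsilon)b_n\}_+$. Then
$$\zeta^\top\zeta^\circ=\|\zeta^\circ\|^2+(1+3\epsilon)b_n\|\zeta^\circ\|_1.$$
On $A$ we have $a^\top S\le nb_n\|\Delta\|+(1+\epsilon)nIb_n\|\zeta^\circ\|_1$. Since $(1-\epsilon)(1+3\epsilon)\ge1+\epsilon$, the Chernoff bound gives
$$\frac{\log P_\beta(A)}n\le-\frac{1-\epsilon}2\Delta^\top\mathcal I_t\Delta-\frac{1-3\epsilon}2I\|\zeta^\circ\|^2+\|\Delta\|\big(b_n+C\|\Delta\|^2+C\|\zeta\|^2\big).$$
Here $\|\zeta\|^2\le2\|\zeta^\circ\|^2+8j_nb_n^2$ and $b_n+j_nb_n^2=o(r_n)$. As $\Delta=0$ or $\|\Delta\|>r_n$, the last term is at most $\{C\delta+o(1)\}(\|\Delta\|^2+\|\zeta^\circ\|^2)$. Take $\delta$ small and use $nIb_n^2/2=\log p$. □

### A.2 Bounds on the Contaminated Posterior

In this subsection we treat both types of contamination, each with a nonrandom, nondecreasing, subadditive function $\varrho$.

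- In case (L), assume $m\rho_M(b_n)\le2\Lambda$. Put $\varrho=m\rho_{\lambda M}$ for a fixed $\lambda\in(1,2]$.
- In case (F), let $\xi_{il}=H(u_i)w_{il}$. Put $\varrho(b)=\bar Db$, where $\bar D$ is nonrandom and whp bounds $\max_{l,|O|\le m}\sum_{i\in O}|\xi_{il}|$.

**Lemma 4.** *Whp, for all $G$, all $\theta\in\Theta$ and all sparse $(\tilde\theta,\zeta)$ with $\|\tilde\theta-\theta\|\le2$,*
$$\log\frac{G(\tilde\theta,\zeta)}{G(\theta,0)}\le\varrho(\|\zeta\|_1)+1+\frac{\|\zeta\|^2}{b_n^2}+C\log p\,\log^2n\,\Big\lceil\frac{\|\tilde\theta-\theta\|}{b_n}\Big\rceil.$$

*Proof.* In case (L), $z_{i,t}^\top\theta\ge-\lambda MB$ on $\Theta$. The left side is therefore at most $\varrho(\|\zeta\|_1)+\varrho(\|\tilde\theta-\theta\|_1)$. Subadditivity and $\varrho(b_n)\le C\Lambda$ give the claim.

In case (F), the function $\ell(-u)-\ell(u)$ has derivative $-H$ and bounded second derivative. With $d=(\tilde\theta-\theta,\zeta)$, Lemma 2(i) gives
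$$\log\frac{G(\tilde\theta,\zeta)}{G(\theta,0)}=-\sum_{i\in O}H(u_i)w_i^\top d+O\{j_n\log p\,(r_n\|d\|+\|d\|^2)\}.\tag{A.3}$$
The linear term in $\zeta$ is at most $\bar D\|\zeta\|_1$. By (A.1), the error terms in $\zeta$ are $o(1)(1+\|\zeta\|^2/b_n^2)$. Since $\max_iH(u_i)\|w_{i,t}\|\le C\log n$ whp, the remaining terms are at most $Cj_n\log p\,\|\tilde\theta-\theta\|$. □

**Lemma 5.** *For fixed $\delta>0$, let $\mathcal R_0$ be the set of $\beta$ that are not sparse or satisfy $\|\beta-\beta_0\|>\delta$. Whp,*
$$\sup_G\int_{\mathcal R_0}GL\,d\Pi\le e^{-\Lambda j_n/2}.$$

*Proof.* Since $p\tilde q=e^{-\Lambda}/b_n$ and $\log(1/\tilde q)=O(\log p)$, we have $\Pi(\mathbb R^p)=e^{o(n)}$. Moreover,
$$\Pi(\beta\text{ is not sparse})\le e^{O(\log p)}\sum_{j>j_n}\frac{(p\tilde q)^j}{j!}\le e^{-\{1-o(1)\}\Lambda j_n}.$$

By rotation invariance, $\mathbb E_\beta w=\chi(\|\beta\|)\beta/\|\beta\|$, where $\chi(y)=2\mathbb E\{Z\Psi(yZ)\}$ is continuous, strictly increasing and zero at zero. Thus $\|\beta-\beta_0\|>\delta$ implies $\|\mathbb E_\beta w-\mathbb E_0w\|\ge c_\delta$, with $c_\delta>0$ independent of $p$.

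Let $A'$ be the set of samples whose mean $\bar w$ satisfies $|e^\top(\bar w-\mathbb E_0w)|\le c_\delta/2$ for all sparse unit vectors $e$. For sparse $\beta\in\mathcal R_0$, take $e$ along $\mathbb E_\beta w-\mathbb E_0w$. Sub-Gaussianity gives $P_\beta(A')\le e^{-cn}$. Consequently,
$$\int_{\mathcal R_0}P_\beta(A')\,d\Pi\le e^{-\{1-o(1)\}\Lambda j_n}.\tag{A.4}$$
Whp, $\|\bar w-\mathbb E_0w\|_\infty\le Cb_n$, and $b_n\sqrt{j_n}\to0$. By Lemma 2(i), flipping at most $m$ labels changes each $e^\top\bar w$ by at most $C(mj_n\log p)^{1/2}/n=o(1)$. So the clean sample and all flipped samples lie in $A'$ whp.

In case (L),
$$\log\sup_\beta G\le-m\ell(-MB)\le m\log2+m\rho_M(B)\le C\Lambda/b_n=o(\Lambda j_n).$$
The claim follows from (A.2), (A.4) and Markov's inequality.

In case (F), let $w^O$ be the flipped sample and $L_O(\beta)=\prod_i\Psi(\beta^\top w_i^O)/\Psi(u_i)$. Symmetry of $\phi_p$ gives $\mathbb E_0[1\{w^O\in A'\}L_O(\beta)]=P_\beta(A')$ for each fixed $O$. Also, whp,
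$$GL=L_O\prod_{i\in O}\frac{\Psi(u_i)}{\Psi(-u_i)}\le L_O\,e^{Cm\log n},$$
since $|\ell(u)|\le C(1+u^2)$. There are at most $(n+1)^m$ sets $O$. Sum (A.4) over them, and apply (A.1) and Markov's inequality. □

**Lemma 6.** *(a) For a fixed $\eta>0$, put*
$$\Gamma^+=\sup_{x\ge1}\{\varrho((1+\eta)xb_n)-(x-1)^2\log p\}.$$
*If $\Lambda-\Gamma^+\to\infty$, the posterior is stable.*

*(b) Fix $K$. Whp, every positive $G$ that agrees on $\{\zeta=0\}$ with a member of the contamination class satisfies*
$$\frac{1-\pi_G(t)}{\pi_G(t)}\ge c\tilde q\sum_l\int_0^{Kb_n}L(\theta_0,be_l)\inf_{\theta\in\Theta}\frac{G(\theta,be_l)}{G(\theta,0)}\,db.$$

*Proof.* Choose $\epsilon<1/10$ with $3\epsilon\le\eta$ and $1-5\epsilon\ge(1+\eta)^{-2}$. Take $\delta<1$ as in Lemma 3, and smaller than every $|\theta_{0,j}|$. Then every $\beta\notin\mathcal R_0$ has support containing $t$. Split the complement of $\mathcal R_0$ into $\mathcal R_1$, where $\theta\notin\Theta$, and $\mathcal R_2$, where $\theta\in\Theta$. Define
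$$N_G=\int_\Theta G(\theta,0)L(\theta,0)g_{|t|}(\theta)\,d\theta.$$
On $\|\theta-\theta_0\|\le1/n$ we have $L(\theta,0)\ge c$ whp. Lemma 4 with $(\tilde\theta,\zeta)=\beta_0$ then gives
$$\inf_GN_G\ge\exp(-C\log p\,\log^2n)\quad\text{whp}.\tag{A.5}$$
By Lemma 5 and (A.1), the region $\mathcal R_0$ contributes $o_P(N_G)$, uniformly in $G$.

Let $W(b)=\exp\{\varrho(|b|)+2+2b^2/b_n^2\}$ and
$$R=p\tilde q\int W(b)\exp\{-(1-4\epsilon)\log p\,(|b|/b_n-1-3\epsilon)_+^2\}\,db.$$
For every $y\ge0$, the definition of $\Gamma^+$ and the choice of $\epsilon$ give
$$\varrho(yb_n)\le\Gamma^++\Big(\frac y{1+\eta}-1\Big)_+^2\log p\le\Gamma^++(1-5\epsilon)(y-1-3\epsilon)_+^2\log p.$$
Hence $R\le Cp\tilde qb_ne^{\Gamma^+}=Ce^{\Gamma^+-\Lambda}$.

*The region $\mathcal R_1$.* Lemma 4 with base point $\theta_0$ bounds every $G$ by one nonrandom function $\bar G$, whp. Use (A.2), Lemma 3, (2.1) and $\binom pj\le p^j/j!$, where $j$ counts the irrelevant covariates in a model. This gives
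$$\mathbb E_0\Big[1_A\int_{\mathcal R_1}\bar GL\,d\Pi\Big]\le\sum_{j\ge0}C^{j+1}R^j\int_{r_n<\|\Delta\|\le\delta}e^{C\log p\log^2n\lceil\|\Delta\|/b_n\rceil-cn\|\Delta\|^2}d\Delta.\tag{A.6}$$
The integral is at most $\exp(-c\log p\,\log^6n)$. If $R\to0$, then (A.5) shows that $\mathcal R_1$ contributes $o_P(N_G)$ uniformly.

*The region $\mathcal R_2$.* For $\zeta\ne0$, Lemma 2(ii) and Lemma 4 with $\tilde\theta=\theta$ give
$$(GL)(\theta,\zeta)\le(GL)(\theta,0)\,L(\theta_0,\zeta)\prod_{l:\zeta_l\ne0}W(\zeta_l).$$
Since $g_{|t|}\ge c$ on $\Theta$, the set $\mathcal R_2\cap\{\zeta\ne0\}$ contributes at most $CN_GX$, where
$$X=\sum_{\substack{J\subseteq t^c\\1\le|J|\le j_n}}\tilde q^{\,|J|}\sup g_{|t|+|J|}\int_{\|\zeta_J\|\le\delta}L(\theta_0,\zeta_J)\prod_{l\in J}W(\zeta_l)\,d\zeta_J.$$
The variable $X$ does not depend on $G$. By (A.2) and Lemma 3, $\mathbb E_0(1_AX)\le\sum_{j\ge1}C^{j+1}R^j$. This tends to zero when $R\to0$, which proves (a).

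For (b), use only the term $j=0$ in (A.6), which needs no assumption on $R$. Together with Lemma 5, it shows that model $t$ has unnormalized mass $\{1+o_P(1)\}N_G$. Bound the mass of model $t\cup\{l\}$ below by restricting to $\Theta\times[0,Kb_n]$. On this set, $g_{|t|+1}(\theta,b)\ge cg_{|t|}(\theta)$, and Lemma 2(ii) gives $L(\theta,be_l)\ge cL(\theta,0)L(\theta_0,be_l)$. Summing over $l$ proves (b). □

The last lemma is a version of the standard calculation for the random energy model [4, 1].

**Lemma 7.** *Fix $\eta\in(0,1)$ and $K\ge1$. Whp, for all $x\in[1,K]$ and $y\in[(1-\eta/2)x,(1-\eta/4)x]$,*
$$\sum_lL(\theta_0,yb_ne_l)\ge c\,p^{1-(x-1)^2}.$$

*Proof.* By Lemma 2(iii), it suffices to bound $\sum_le^{vZ_l-v^2/2}$ with $v=y\sqrt{2\log p}$.

Suppose $y\le1-\eta/16$, and let $Q(a)=\#\{l:Z_l\ge a\}$. Whp, $Q(a)\ge cp\,P(Z\ge a)$ for all $0\le a\le(1-\eta/32)\sqrt{2\log p}$. This follows from the binomial Chernoff bound at the $O(\log p)$ relevant points where $P(Z\ge a)$ is a power of $1/2$. Therefore
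$$\sum_le^{vZ_l-v^2/2}\ge\int_v^{v+1}ve^{va-v^2/2}Q(a)\,da\ge cp\int_v^{v+1}e^{-(a-v)^2/2}\,da\ge cp.$$

If $y>1-\eta/16$, the largest $Z_l$ alone contributes $p^{1-(y-1)^2-o(1)}$. This suffices, because
$$(x-1)^2-(y-1)^2=(x-y)(x+y-2)\ge\eta^2/32.\qquad\square$$

### A.3 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* (a) The hypothesis gives $m\rho_M(b_n)\le\Lambda$ for large $n$. Take $\lambda=\sqrt{1+\eta}$ and $\varrho=m\rho_{\lambda M}$. Since $\varrho(\lambda b)\le m\rho_{(1+\eta)M}(b)$, Lemma 6(a) applies with $\lambda-1$ in place of $\eta$.

(b) Put $M_1=(1-\eta)M$ and $\Gamma=\Gamma(m,M_1)$. The function $\Gamma(m,\cdot)$ is continuous, nondecreasing and zero at zero. By reducing $M$, we may assume $\Gamma\le2\Lambda$. Subadditivity then gives $m\rho_{M_1}(xb_n)\le2\Lambda\lceil x\rceil$. Hence the supremum defining $\Gamma$ is attained at some $x_n=O(1)$, and
$$F_n:=m\rho_{M_1}(x_nb_n)=\Gamma+(x_n-1)^2\log p=O(\log p).$$
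Let $v_n\in[-M_1B,0]$ attain $\rho_{M_1}(x_nb_n)$. Add $m$ copies of the signed covariate
$$z_t=(v_n/B)\operatorname{sign}(\theta_0),\qquad z_l=M\quad(l\notin t).$$
On $\{\zeta=0\}$, this contamination agrees with one of size at most $M_1$. So Lemma 6(b) applies.

For $\theta\in\Theta$ we have $z_t^\top\theta=\lambda v_n$ with $\lambda=1+O(r_n)$. If $b\ge(1-\eta/2)x_nb_n$, then $Mb\ge\lambda M_1x_nb_n$. Lemma 1(iii) and (A.1) give
$$\log\frac{G(\theta,be_l)}{G(\theta,0)}\ge m\{\ell(\lambda v_n+\lambda M_1x_nb_n)-\ell(\lambda v_n)\}=F_n-o(1).\tag{A.7}$$
Integrate over $b/(x_nb_n)\in[1-\eta/2,1-\eta/4]$ and use Lemma 7. Whp, the posterior odds against $t$ are at least
$$c\tilde qb_n\,p^{1-(x_n-1)^2}e^{F_n}=ce^{\Gamma-\Lambda}\to\infty.$$

(c) Use the same construction, but set $z_l=0$ except at the index $l_*$ that maximizes $Z_l$. The maximum $Z_*$ satisfies
$$Z_*=\{1+o_P(1)\}\sqrt{2\log p},\qquad \tilde qn^{-1/2}e^{Z_*^2/2}\ge ce^{-\Lambda}(\log p)^{-3/2}\ \text{ whp},\tag{A.8}$$
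because $Z_*^2/2\ge\log p-\log\log p$ whp. Integrate over the interval of length $n^{-1/2}$ with right endpoint $Z_*/\sqrt{nI}+(x_n-1)b_n$. On this interval (A.7) holds, and Lemma 2(iii) gives
$$\log L(\theta_0,be_{l_*})\ge Z_*^2/2-(x_n-1)^2\log p-C.$$
The odds are therefore at least $ce^{\Gamma-\Lambda}(\log p)^{-3/2}\to\infty$. □

*Proof of Proposition 1.* Work with the unnormalized factor $\prod_i\Psi(z_i^\top\beta)\le1$. The ball $\|\theta-\theta_0\|\le1/n$ in model $t$ has mass at least $cn^{-|t|}\Psi(-2MB)^m=e^{-o(n)}$ whp.

For $j\in t$ we have $\mathbb E_0w_j\ne0$, so the event $A''=\{|\bar w_j|\ge|\mathbb E_0w_j|/2\text{ for all }j\in t\}$ holds whp. If $\beta_j=0$ for some $j\in t$, then $w_j\sim N(0,1)$ under $P_\beta$, and so $P_\beta(A'')\le e^{-cn}$. By (A.2) and $\Pi(\mathbb R^p)=e^{o(n)}$, the models $k\not\supseteq t$ have total mass at most $e^{-cn/2}$ whp. □

### A.4 Proofs of Theorem 2 and Corollary 1

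Both proofs use the identity
$$f(D):=\sup_{x\ge1}\{Dxb_n-(x-1)^2\log p\}=Db_n+\frac{D^2}{2nI}.\tag{A.9}$$
We have $f(D_n)=\Lambda$. Since $f(D)/D$ increases, $f(\lambda D_n)\le\lambda\Lambda$ for $\lambda<1$ and $f(\lambda D_n)\ge\lambda\Lambda$ for $\lambda>1$.

*Proof of Theorem 2.* By monotonicity, take $m=\lfloor(1\pm\eta)m^*\rfloor$. Then $m=O(\Lambda/b_n)$, $\log p=o(m)$ and $\log(n/m)\sim\log(n/D_n)\asymp\log n$.

As $H$ is even, $\xi_{il}$ has the law of $\xi=H(\sigma Z)Z'$, where $Z'$ is an independent standard normal. Its tail satisfies
$$\log P(\xi>y)\sim-(y/a_0)^\alpha.\tag{A.10}$$
If $H^*<\infty$, this holds with $(a_0,\alpha)=(\sqrt2H^*,2)$, since $H(\sigma Z)$ has essential supremum $H^*$. For the probit link it holds with $(a_0,\alpha)=(\sigma,1)$, since $H(u)=|u|+O(1)$ and $\log P(ZZ'>y)\sim-y$. In both cases $a_0m^*\log^{1/\alpha}(n/D_n)=D_n$.

*Stability.* For $a_1>a_0$, (A.10) gives $\mathbb E\exp(|\xi/a_1|^\alpha)<\infty$. Hence
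$$P_0\Big(\max_{l,|O|=m}\sum_{i\in O}|\xi_{il}/a_1|^\alpha>y\Big)\le p\,(Cn/m)^me^{-y}.$$
This tends to zero for a suitable $y=\{1+o(1)\}m\log(n/m)$. By Jensen's inequality, whp,
$$\max_{l,|O|\le m}\sum_{i\in O}|\xi_{il}|\le\{1+o(1)\}a_1m\log^{1/\alpha}(n/m).$$
With $a_1$ close to $a_0$, we may take $\bar D=(1-\eta/2)D_n$. Apply Lemma 6(a) with $\eta/2$ in place of $\eta$. By (A.9), $\Gamma^+\le(1-\eta^2/4)\Lambda$, so the posterior is stable.

*Breakdown.* Put $D=(1+\eta/2)D_n$, so that $D/m\le(1-c)a_0\log^{1/\alpha}(n/m)$. By (A.10), the number of $i$ with $-\xi_{il}\ge D/m$ is binomial with mean at least $m(n/m)^c$. Since $\log p=o(m)$, this number is at least $m$ for every $l$, whp.

Flip $m$ such labels for the index $l_*$ that maximizes $Z_l$. By (A.3),
$$\log\{G(\theta,be_{l_*})/G(\theta,0)\}\ge Db-o(1)$$
uniformly for $\theta\in\Theta$ and $0\le b\le Kb_n$. In Lemma 6(b), integrate over an interval of length $n^{-1/2}$ centered at $Z_*/\sqrt{nI}+D/(nI)=O(b_n)$. By Lemma 2(iii), (A.8) and (A.9), the odds against $t$ are at least
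$$c\tilde qn^{-1/2}\exp\Big\{\frac12\Big(Z_*+\frac D{\sqrt{nI}}\Big)^2\Big\}\ge c\exp\Big[\Big\{\frac\eta2-o_P(1)\Big\}\Lambda-\frac32\log\log p\Big].$$
This tends to infinity in probability. □

*Proof of Corollary 1.* Let $M=\lambda M^*$, where $M^*$ is the claimed boundary and $\lambda>0$ is fixed.

In (i) and (ii), $M\to\infty$ and $\ell$ is concave. Thus $\rho_M(b)=\ell(-MB+Mb)-\ell(-MB)$. Uniformly for $b\asymp b_n$, this is asymptotic to $M^2Bb$ for the probit link and to $Mb$ for the logit link. In (iv), $M\to\infty$ and $Mb_n\to0$, so $\rho_M(b)\sim K^*Mb$.

In these three cases $m\rho_M(b_n)=O(\Lambda)$, and subadditivity confines the supremum in $\Gamma$ to bounded $x$. Hence $\Gamma(m,M)\sim f(\lambda^2D_n)$ in (i), and $\Gamma(m,M)\sim f(\lambda D_n)$ in (ii) and (iv). Apply (A.9) and Theorem 1.

For (iii), recall that $T_\nu(-h)\sim c_\nu h^{-\nu}$. We claim that
$$\sup_v\{\ell(v+h)-\ell(v)\}=-\ell(-h)+o(1),\qquad h\to\infty.$$
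The choice $v=-h+\sqrt h$ gives the lower bound, and it is allowed in $\rho_M(b_n)$ when $h=Mb_n$. If $v\ge-h-\sqrt h$, the increment is at most $-\ell(-h-\sqrt h)$. For smaller $v$, it is at most $\nu\log(1+\sqrt h)+C$. This proves the claim.

Since $Mb_n\to\infty$ and
$$\sup_{x\ge1}\{m\nu\log x-(x-1)^2\log p\}\le\frac{m^2\nu^2}{4\log p}=o(m),$$
we obtain $\Gamma(m,\lambda M^*)=\Lambda+m\nu\log\lambda+o(m)$. Theorem 1 and monotonicity in $M$ prove (iii).

In (v), for each $n$, $\Gamma(m,M)$ increases to $m\log\{(1-\varepsilon_0)/\varepsilon_0\}$ as $M\to\infty$. Likewise, $\inf_G\pi_G(t)$ decreases to its value for unrestricted outliers. Choose $M=M_n$ so large that both are within $1/n$ of their limits, the second with probability at least $1-1/n$, and apply Theorem 1. □
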